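# The Price of Breaking the Hierarchy: Transient Overloads & Sparse Averaging Control in Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging PI (DAPI) control restores the frequency of an islanded microgrid and recovers the steady-state injections of droop control, for every connected communication graph and all positive gains. We show that this guarantee does not extend to the transient injections, and we quantify the failure. We consider $n$ identical inverters with a common integrator time constant and lossless lines, linearized about a state without line flows. The *overload factor* is the worst-case ratio of the peak injection deviation to the largest entry of a step in the inverters' local loads. It equals one for droop control and for centralized averaging.

For every communication graph of bounded degree with link gains comparable to $c$, we construct a radial network on which the overload factor grows polynomially in $n$. When the degree bound is at least three, the best exponent over such graphs is of order $(1+c)^{-2/3}$, and expanders attain this order. Hence a link gain of $(\log n)^{3/2+o(1)}$ is necessary and sufficient for a polylogarithmic overload factor on all radial networks. If the communication gains are proportional to the line strengths, the worst case is $n^{(2-\sqrt2)/4}$ up to logarithmic factors. If the two networks are differently ordered paths with identical lines and identical links, the worst case is of order $n$. All lower bounds are realized by the nonlinear power flow model.

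## I. Introduction

The inverters of an islanded microgrid must jointly regulate the frequency, share the load, and respect their power ratings. These tasks are traditionally assigned to control layers that run at well-separated speeds. Dörfler, Simpson-Porco, and Bullo [1] showed that neither local stability nor steady-state optimality requires this separation. Proportionally tuned droop control meets the injection constraints in steady state whenever the total load is serviceable. Both centralized (CAPI) and distributed (DAPI) averaging PI control remove the frequency error without changing these injections. DAPI control, introduced in [2], [3], does so with any connected communication graph, any positive gains, and no network model.

Power ratings also apply between steady states. This paper determines how far the constraint guarantee of [1] extends to transients.

*Performance of Averaging Control:* Exponential convergence of DAPI control for nonlinear swing models is shown in [4]. In [5], stability is proved for general plants with sufficiently slow integrators, and barrier costs keep the commanded setpoints within bounds. Performance has mostly been measured by $\mathcal H_2$ norms [6]–[8], and [7] finds scaling limitations caused by measurement noise. Overshoot due to fast integral action motivates the controllers analyzed in [9], and nonlinear power-limiting droop control is studied in [10]. We know of no earlier lower bound on the peak injection that applies to every sparse communication graph.

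*Fourth-Order Diffusion:* For small gains, DAPI control behaves like a flow generated by the product of two Laplacians. Gregorio and Mugnolo [11, Prop. 2.3] showed that, on a connected unweighted graph, $e^{-tL^2}$ is contractive in the maximum norm only if the graph is complete. He [12] gave a manifold on which a biharmonic heat flow with bounded initial data becomes unbounded. As a by-product, we obtain the worst-case growth exponent for finite graphs.

*Contributions and Contents:* Section II defines the overload factor $\Omega$ for identical inverters with local loads in a lossless network, and relates the linearized and nonlinear responses.

Section III contains the main result. Suppose that the communication graph has bounded degree, has link gains comparable to $c$, and is chosen without knowledge of the electrical network. Then no choice of graph or integrator time constant prevents polynomial growth of $\Omega$. If degree three is allowed, the best achievable exponent is $\Theta((1+c)^{-2/3})$. The gain $c$ is the ratio of the speed of averaging to the speed of integration. Thus a time-scale separation that grows with $n$ is necessary for these designs, and a polylogarithmic one suffices.

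Section IV treats communication gains proportional to the line strengths. Here the worst case is $n^{\beta}$ up to logarithmic factors, with $\beta=(2-\sqrt2)/4\approx0.146$, and it is attained by trees of identical lines.

Section V shows that mismatch alone can cause linear growth. Two paths with identical lines and identical links give $\Omega=\Theta(n)$ for any fixed gains. This is the largest possible order for a communication tree with identical links. Section VI concludes.

### Preliminaries and Notation

*Vectors and matrices:* We write $\|\cdot\|_q$ for the $\ell^q$ norm on $\mathbb C^n$ and for its induced matrix norm. Every matrix satisfies $\|A\|_\infty\le n^{1/q}\|A\|_q$. The symbol $O(\cdot)$ is applied entrywise. We write $\mathbf 1$ for the vector of ones, $e_j$ for a unit vector, and $\mathrm i=\sqrt{-1}$. For $0<\delta\le\pi/6$, let
$$\Sigma_\delta=\{s\ne0:\ |\arg s|\le\pi/2+\delta\}.$$

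*Graphs:* Graphs are undirected and have positive weights $a_{jl}$. The Laplacian is $(Lf)_j=\sum_la_{jl}(f_j-f_l)$, and $e^{-tL}$ is a stochastic matrix for $t\ge0$. The algebraic connectivity is the second smallest eigenvalue of $L$. Distances count edges.

We use the existence of expanders [13]: there is $\mu_0>0$ such that, for every $n\ge4$, some unweighted graph on $n$ nodes has maximum degree three and algebraic connectivity at least $\mu_0$. For odd $n$, subdivide one edge of a cubic expander.

## II. Microgrids and their Transient Injection Constraints

### A. Network Model and Averaging Control

We use the lossless model of [1], with constant voltage magnitudes. A *network* is a connected graph with line strengths $a_{jl}>0$. It has $n\ge2$ inverter buses and possibly some *junctions*, which are load buses with zero demand. It is *radial* if it is a tree.

The inverters have a common rating $\overline P$, a common setpoint $P^*$, and droop coefficients normalized to one. Each inverter bus feeds a local constant-power load, which in the terminology of [1] is a pendant load bus.

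For $t<0$, every local load equals $P^*$, and all angles and controller states vanish. At $t=0$, load $j$ steps to $P^*+w_j$. Inverter $j$ then injects $P^*+x_j$, where
$$x_j=w_j+\sum\nolimits_la_{jl}\sin(\theta_j-\theta_l).\tag{1}$$
At each junction the corresponding sum is zero. The inverter angles obey the DAPI law
$$\dot\theta=-x-p,\qquad k\dot p=\dot\theta-L_cp,\tag{2}$$
where $k>0$ and $L_c$ is the Laplacian of a connected communication graph on the inverters. We call its weights the *link gains*. Each integrator relaxes at rate $1/k$, whereas a link of gain $c$ averages at rate $c/k$.

Linearizing (1) and eliminating the junctions gives $x=w+L\theta$. Here $L$ is the Schur complement of the network Laplacian, which is again a Laplacian [14]. Thus
$$\dot x=-L(x+p),\quad k\dot p=-x-p-L_cp,\quad x(0)=w,\quad p(0)=0.\tag{3}$$

### B. The Overload Factor

**Definition 1 (Overload Factor).** Write the solution of (3) as $x(t)=\Phi(t)w$. The *overload factor* is
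$$\Omega=\sup_{t\ge0}\|\Phi(t)\|_\infty\ \ge 1.$$

Under droop control, $p=0$. Under CAPI control, $p$ is a multiple of $\mathbf 1$. In both cases $x(t)=e^{-tL}w$, so the overload factor is one on every network.

**Lemma 2.1 (Realization in the Nonlinear Model).** Let $x(t)$ solve (3). As $\epsilon\to0$, the solution $x^\epsilon$ of (1)–(2) has the following limits, uniformly on bounded intervals of $t$.

(i) ***Small steps:*** if the load step is $\epsilon w$, then $x^\epsilon(t)/\epsilon\to x(t)$.

(ii) ***Strong lines:*** if the load step is $w$, the line strengths are $a_{jl}/\epsilon$, and the time constant is $\epsilon k$, then $x^\epsilon(\epsilon t)\to x(t)$ and all angles are $O(\epsilon)$.

*Proof.* In case (i), divide $\theta,x,p$ by $\epsilon$. In case (ii), divide $\theta$ and time by $\epsilon$. Both substitutions yield (1)–(2) with $\sin(\cdot)$ replaced by $\sin(\epsilon\,\cdot)/\epsilon$, which is smooth in $\epsilon$ and equals the identity at $\epsilon=0$. The junction block of the network Laplacian is nonsingular, so the implicit function theorem gives the junction angles on their small-angle branch. The claim follows from continuous dependence on parameters. ∎

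For example, let $P^*=\overline P/2$. In setting (ii), with $\epsilon$ small, a suitable load step of any size above $\overline P/(2\Omega)$ drives an injection out of $[0,\overline P]$. The steady state remains admissible for all steps of size up to $\overline P/2$.

### C. Frequency-Domain Estimates

Let $K=ksI+L_c$, $X=s\hat x(s)$, and $y=-s\hat p(s)$. The Laplace transform of (3) is
$$X=y+Ky,\qquad w=X+s^{-1}LKy.\tag{4}$$
With $\eta=Ky$, these equations imply
$$\eta^*w=\|\eta\|_2^2+y^*L_cy+k\bar s\|y\|_2^2+s^{-1}\eta^*L\eta.\tag{5}$$
The right-hand side is a nonnegative combination of $1$ and $\bar s$. It is nonzero if $y\ne0$ and $s\notin(-\infty,0]$. Hence (4) defines a matrix $T(s)$ with $X=T(s)w$, holomorphic off $(-\infty,0]$.

The next lemma is the standard link between transients and resolvents; see [15].

**Lemma 2.2 (Peaks and Transfer Matrices).**

(i) ***Upper bounds:*** if $\|T(s)\|_\infty\le M$ on $\Sigma_\delta$, then $\Omega\le2M/\delta$. If $\|T(s)-s(sI+L)^{-1}\|_\infty\le M$ on $\Sigma_\delta$, then $\Omega\le1+2M/\delta$.

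(ii) ***Lower bounds:*** let $\operatorname{Re}s>0$ and $y\in\mathbb C^n$, and define $X,w$ by (4). Then
$$\Omega\|w\|_\infty\ge\frac{\operatorname{Re}s}{|s|}\|X\|_\infty\ge\frac{\operatorname{Re}s}{|s|}\|y\|_\infty .$$

*Proof.* (i) Invert the Laplace transform $T(s)/s$ along the boundary of $\Sigma_\delta\cap\{|s|\ge1/t\}$. The arc contributes at most $eM$, and the two rays at most $M/(\pi\sin\delta)$. The sum is at most $2M/\delta$. For the second claim, apply the same argument to $\Phi(t)-e^{-tL}$.

(ii) The first inequality follows from $X=s\int_0^\infty e^{-st}\Phi(t)w\,dt$. The second holds because $I+K$ is diagonally dominant with margin at least one. ∎

The following sector estimate is known from the theory of symmetric Markov semigroups [16], [17]. We include its short proof.

**Lemma 2.3 (Sector of a Laplacian).** Let $q>2$, $\phi_q=\arcsin(1-2/q)$, and $0<\delta\le\pi/2$. For every Laplacian $L$ and every $\lambda\neq0$ with $|\arg\lambda|\ge\phi_q+\delta$,
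$$\|\lambda(\lambda I-L)^{-1}\|_q\le1/\sin\delta.$$

*Proof.* Let $\Psi(z)=|z|^{q-2}z$. Its derivative in the direction $\Delta$ is $\frac q2|z|^{q-2}\Delta(1+\rho)$ for some $\rho$ with $|\rho|=1-2/q$. Integration along segments shows that
$$\zeta=\sum_j(Lf)_j\overline{\Psi(f_j)}=\sum_{\{j,l\}}a_{jl}(f_j-f_l)\overline{\big(\Psi(f_j)-\Psi(f_l)\big)}$$
lies in the convex cone $|\arg\zeta|\le\phi_q$. If $\|f\|_q=1$, Hölder's inequality gives $\|(\lambda I-L)f\|_q\ge|\lambda-\zeta|\ge|\lambda|\sin\delta$. ∎

## III. Sparse Communication Designed without a Network Model

In a plug-and-play design, $L_c$ and $k$ are fixed first and must then work on every network.

**Definition 2 (Sparse Communication).** Let $d\ge2$ be an integer and let $c>0$. A connected communication graph is *$(d,c)$-sparse* if every link gain is at least $c$ and the link gains at each inverter sum to at most $dc$.

The basic example is a graph of maximum degree $d$ with all link gains equal to $c$.

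### A. The Two-Thirds Law

**Theorem 3.1 (Overload under Model-Free Design).**

(i) ***Lower bound for every sparse design:*** for each $d\ge2$ there is $\varepsilon_d>0$ with the following property. For all $c,k>0$ and every $(d,c)$-sparse graph on $n\ge3$ inverters, some radial network with at most $n$ junctions has
$$\Omega\ \ge\ \varepsilon_d\,(1+c)^{-1/3}\;n^{\varepsilon_d(1+c)^{-2/3}} .$$

(ii) ***Upper bound for every network:*** let $\mu$ be the algebraic connectivity of $L_c$. For every network, every $k>0$, and every $q\ge4$ with $8q^{3/2}\le\mu$,
$$\Omega\ \le\ 1+16\,q^{5/2}\,n^{1/q}/\mu .$$

Let $\Omega^\star(n,d,c)$ be the infimum, over $(d,c)$-sparse graphs and $k>0$, of the supremum of $\Omega$ over radial networks with $n$ inverters.

**Corollary 3.2 (Optimal Exponent and Time-Scale Separation).** Fix $d\ge3$. There is $C_d$ such that, for every $c>0$,
$$\frac{1}{C_d(1+c)^{2/3}}\le\liminf_{n\to\infty}\frac{\log\Omega^\star}{\log n}\le\limsup_{n\to\infty}\frac{\log\Omega^\star}{\log n}\le\frac{C_d}{(1+c)^{2/3}} .$$
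If $c$ depends on $n$, then the following hold as $n\to\infty$.

(i) ***Necessity:*** $\Omega^\star\le(\log n)^{O(1)}$ requires $c\ge\mathrm{const}\cdot(\log n/\log\log n)^{3/2}$.

(ii) ***Sufficiency:*** $c\ge(8/\mu_0)(\log n)^{3/2}$ gives $\Omega^\star=O(\log n)$, and $c/(\log n)^{5/2}\to\infty$ gives $\Omega^\star\to1$.

*Proof.* The lower exponent follows from Theorem 3.1(i). For necessity we may assume $1+c\le(\log n)^{3/2}$. The same theorem then gives $(1+c)^{-2/3}\log n=O(\log\log n)$.

For the upper bounds, use an expander with link gains $c$, so that $\mu\ge\mu_0c$. If $\mu_0c\ge64$, take $q=(\mu_0c)^{2/3}/4$ in Theorem 3.1(ii). For smaller $c$, the exponent is at most one by Theorem 5.1(i), whose proof is independent of this section. For sufficiency, take $q=\log n$. ∎

### B. Proof of the Upper Bound

Let $\sin\delta=q^{-1/2}$, so that $\delta\le\pi/6$ and $\phi_q=\pi/2-2\delta$. Fix $s\in\Sigma_\delta$. Then $\sigma=1+ks$ also lies in $\Sigma_\delta$. Put
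$$S=s(sI+L)^{-1},\qquad \Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n,\qquad R=(\sigma I+L_c)^{-1}\Pi .$$
Lemma 2.3 gives $\|S\|_q\le\sqrt q$ and $\|R\|_q\le2\sqrt q/|\sigma|$.

We claim that $\|R\|_q\le2q/\mu$. If $\operatorname{Re}\sigma<-\mu/q$, then $|\sigma|\sin\delta>\mu/q$, and the claim follows from the last bound. Otherwise, Riesz–Thorin interpolation between $\ell^2$ and $\ell^\infty$ gives $\|e^{-tL_c}\Pi\|_q\le2e^{-2\mu t/q}$. The claim then follows from $R=\int_0^\infty e^{-\sigma t}e^{-tL_c}\Pi\,dt$.

In (4) we have $Ky=X-y$ and $Ly=LRX$. Therefore
$$T=S+(I-S)RT,\qquad\|(I-S)R\|_q\le4q^{3/2}/\mu\le1/2.$$
It follows that $\|T\|_q\le2\sqrt q$ and $\|T-S\|_\infty\le8q^2n^{1/q}/\mu$. Since $1/\delta\le\sqrt q$, Lemma 2.2(i) completes the proof. ∎

### C. Proof of the Lower Bound

Let $\mathcal L=L_c/c$. To a vector $y\in\mathbb C^n$ we associate the *potentials* $v$ and the *demands* $u$ given by
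$$v=\mathcal Ly,\qquad u=(y+cv)/(1+c).$$
The proof rests on a local pattern that exists in every sparse graph. At the point where its potential is largest, the phase of its demand can be adjusted.

**Lemma 3.3 (Local Phase Shifter).** Let $0<\alpha\le1/20$ and $r=\lceil2d^2(1+20\alpha(1+c))\rceil$. Let $j$ have at least two neighbors in a $(d,c)$-sparse graph, and let $\kappa\in\mathbb C$ satisfy $|\kappa-1|\le20\alpha$. Then there is $y$ such that $y,u,v$ vanish outside the ball of radius $r+1$ about $j$, and
$$v_j=1,\qquad u_j=\kappa,\qquad |v_l|\le1-\tfrac1{2d}\ \text{ and }\ |u_l|\le2\quad\text{for }l\ne j.$$

*Proof.* Let $g=\mathcal L_{jj}\in[2,d]$ and $\varphi_l=\min\{1,(r+1-\operatorname{dist}(l,j))_+/r\}$. Set
$$y=e_j/g+h\varphi,\qquad h=1-1/g+(1+c)(\kappa-1).$$
Then $|h|\le1+20\alpha(1+c)$, $(\mathcal L\varphi)_j=0$, and $\|\mathcal L\varphi\|_\infty\le d/r$. Hence $v_j=1$ and $u_j=\kappa$, and the supports are as claimed.

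Each link at $j$ has weight at most $g-1$ in $\mathcal L$. For $l\ne j$ we therefore have $|v_l|\le1-1/d+|h|d/r\le1-1/(2d)$ and $|u_l|\le(|h|+c)/(1+c)\le2$. ∎

We will string the centers of many such patterns along a feeder whose potentials spiral inward in $\mathbb C$. Each doubling of the number of centers reduces the amplitude by a factor $e^{-\Theta(\alpha^2)}$. A pattern occupies $e^{O(1+\alpha c)}$ inverters, and the feeder has $\Theta(\alpha^{-2})$ doublings in which to absorb them. The balance $\alpha c\approx\alpha^{-2}$ produces the power $2/3$. Trading amplitude against volume in geometric steps is reminiscent of staircase laminates [18].

*Proof of Theorem 3.1(i).*

**Step 1: Parameters.** For an integer $J$, put $\alpha=(20dJ)^{-1/2}$, take $r$ as in Lemma 3.3, and let $V=d^{r+2}$. Every ball of radius $r+1$ has at most $V$ nodes, and $\log V=O_d(1+(1+c)J^{-1/2})$. We may therefore choose $J=\lceil A_d(1+c)^{2/3}\rceil$, with $A_d$ depending only on $d$, so that
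$$\alpha\le1/20,\qquad J\alpha\ge3\pi,\qquad 6V2^{-J}\le\alpha.\tag{6}$$
It suffices to find a network with $\Omega\ge\frac\alpha4n^{\alpha^2}$.

Let $m=\lfloor\log_2n\rfloor-3J$. Since $m\ge\log n-4J$ and $4J\alpha^2\le1/10$,
$$e^{m\alpha^2}\ge e^{-1/10}n^{\alpha^2}.\tag{7}$$
If $m\le0$, the claim follows from (7) and $\Omega\ge1$. Assume $m\ge1$.

At least $n/(d+1)$ inverters have two or more communication neighbors. Among them, a greedy choice gives at least $n/V^3\ge2^m$ inverters at pairwise distance greater than $2r+2$. We select $2^m$ of these and call them *centers*. Their balls of radius $r+1$ are disjoint. The other nodes of a ball are the *satellites* of its center. Split the centers into batch $0$, of size one, and batches $\ell=1,\dots,m$, of size $2^{\ell-1}$.

**Step 2: A static problem.** Let $s_0=\mathrm ie^{-\mathrm i\alpha}$, and let $\Omega_{\max}$ be the supremum of $\Omega$ over radial networks with at most $n$ junctions. Take such a network, with reduced Laplacian $L$. Multiply its line strengths by $\tau(1+c)/c$, apply Lemma 2.2(ii) at $s=\tau s_0$, and let $\tau\to0$. For every $y\ne0$ this gives
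$$\Omega_{\max}\ge\sin\alpha\;\frac{\|u\|_\infty}{\|u+Lv/s_0\|_\infty}.\tag{8}$$

We call $u+Lv/s_0$ the *residual*. It can be computed line by line, provided the junctions are given potentials at which their own residuals vanish. If two buses have potentials $v'$ and $v'+ts_0U$ with $t>0$, then a line of strength $1/t$ contributes $-U$ to the first residual and $+U$ to the second. We say that this line *passes* the demand $U$.

**Step 3: The spiral.** To *install* batch $\ell$ at $z_\ell\in\mathbb C$ with parameter $\kappa$ means to add to $y$, for each center of the batch, $z_\ell$ times the pattern of Lemma 3.3. Each center then has potential $z_\ell$ and demand $\kappa z_\ell$. Each satellite $l$ satisfies
$$|v_l|\le(1-\tfrac1{2d})|z_\ell|,\qquad|u_l|\le2|z_\ell|.\tag{9}$$
If $u_l\ne0$, the *ray* of $l$ is $\{v_l+ts_0u_l:t\ge0\}$.

We track a point $z\in\mathbb C$, the tip of the feeder, and the total demand $F$ of the inverters connected so far. Centers count as connected once installed. Immediately after batch $\ell$ is installed, we will have
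$$z=z_\ell,\qquad F=F_\ell:=2^\ell e^{4\mathrm i\alpha}z_\ell.\tag{10}$$
Start from $y=0$ and install batch $0$ at $z_0=1$ with $\kappa=e^{4\mathrm i\alpha}$.

In *stage* $\ell=0,\dots,m-1$, the tip leaves $z_\ell$ with velocity $s_0F$. It stops when its argument has increased by $\alpha$, and its final position is $z_{\ell+1}$. A satellite is *eligible* in this stage if its batch $\ell'$ satisfies $\ell-2J<\ell'\le\ell-J$. Whenever the tip meets the ray of an unconnected eligible satellite $l$, we connect $l$ and add $u_l$ to $F$.

We show by induction that each stage ends, that $\arg z$ increases and $|z|$ decreases throughout, and that
$$e^{-5\alpha^2}\le|z_{\ell+1}/z_\ell|\le e^{-\alpha^2}.\tag{11}$$
By (11) for earlier stages, an eligible batch has $|z_{\ell'}|\le e^{1/(2d)}|z_\ell|\le\frac32|z_\ell|$. There are at most $2^{\ell-J}V$ eligible satellites. By (6) and (9), throughout the stage,
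$$|F/F_\ell-1|\le3V2^{-J}\le\alpha/2 .$$
Hence $\psi=\arg(F/z)$ stays in $[2\alpha,5\alpha]$. Since
$$\frac{d}{dt}\log z=|F/z|\,\big(-\sin(\psi-\alpha)+\mathrm i\cos(\psi-\alpha)\big),$$
the modulus decreases and the argument increases at a rate bounded away from zero. Moreover,
$$\frac{d\log|z|}{d\arg z}=-\tan(\psi-\alpha)\in[-5\alpha,-\alpha].$$
This proves (11).

At the end of the stage, $F=2^\ell\nu z_{\ell+1}$, where
$$\nu=(F/F_\ell)\,e^{3\mathrm i\alpha}\,|z_\ell/z_{\ell+1}|,\qquad|\nu-1|\le4\alpha.$$
Install batch $\ell+1$ at $z_{\ell+1}$ with $\kappa=2e^{4\mathrm i\alpha}-\nu$. This is allowed because $|\kappa-1|\le12\alpha$, and it restores (10).

**Step 4: All early satellites are connected.** Let $l$ be a satellite of batch $\ell'$ with $u_l\ne0$. While it is eligible, (9) and (11) give
$$|z|\ge e^{-1/(2d)}|z_{\ell'}|>|v_l|.\tag{12}$$
In particular, the tip can meet its ray only at a parameter $t>0$.

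Suppose that $\ell'\le m-2J$. Then $l$ is eligible for $J$ full stages, during which $\arg z$ increases by at least $3\pi$. Rotate the plane so that the ray points in the positive real direction. On some arc of the trajectory, $\arg z$ runs from $-\pi/2$ to $\pi/2$ modulo $2\pi$. By (12), this arc contains a point with $\operatorname{Im}z=\operatorname{Im}v_l$, and at that point $\operatorname{Re}z>|\operatorname{Re}v_l|$. The point lies on the ray, so $l$ is connected.

**Step 5: The network.** Place one bus, with potential $z$, at each instant when a batch is installed or a satellite is connected. If a batch is installed at that instant, the bus is one of its centers. Otherwise it is a junction. There are at most $n$ junctions.

Between consecutive instants $F$ is constant, so consecutive buses can be joined by a line that passes $F$. Join each connected satellite $l$ to its bus by a line that passes $u_l$.

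Define a target residual $w^0$ as follows:

- $w^0_j=F_m/2^{m-1}$ at the centers of batch $m$;
- $w^0_j=0$ at all other connected inverters;
- $w^0_j=u_j$ at unconnected inverters.

Attach each remaining center $j$ to the bus of its batch by a line of strength $1/\epsilon$, and shift $v_j$ by $\epsilon s_0(w^0_j-u_j)$. This line passes exactly $u_j-w^0_j$. Attach each unconnected inverter to the center of batch $0$ by a line of strength $\epsilon$. The resulting network is a tree, and all junction residuals vanish.

Because the communication graph is connected, the shifted potentials equal $\mathcal Ly^\epsilon$, up to an additive constant, for some $y^\epsilon=y+O(\epsilon)$. The residual of $y^\epsilon$ is $w^0+O(\epsilon)$.

By Step 4, an unconnected inverter either has zero demand or is a satellite of a batch $\ell'>m-2J$. Thus (9)–(11) give $\|w^0\|_\infty\le3|z_m|\le3e^{-m\alpha^2}$. Batch $0$ gives $\|u\|_\infty\ge1$. Letting $\epsilon\to0$ in (8) and using (7), we obtain
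$$\Omega_{\max}\ge\tfrac13\sin\alpha\;e^{m\alpha^2}>\tfrac\alpha4\,n^{\alpha^2}.$$
The last inequality is strict, so some network has $\Omega\ge\frac\alpha4n^{\alpha^2}$. ∎

**Remark 1 (Scope of the Construction).** The constant $\varepsilon_d$ is very small, so Theorem 3.1(i) is an asymptotic statement. Its network depends on the controller and has unequal line strengths. The examples in the next two sections use identical lines and no junctions. □

## IV. Communication along the Power Lines

We now assume that there are no junctions and that $L_c=cL$. Let
$$\beta=\sin^2(\pi/8)=(2-\sqrt2)/4 .$$

**Theorem 4.1 (Overload under Matched Communication).**

(i) ***Upper bound:*** there is an absolute constant $C$ such that $\Omega\le Cn^\beta(\log n)^3$ for every network with $n$ inverters, radial or meshed, and all $c,k>0$.

(ii) ***Lower bound:*** fix $c,k>0$. For all sufficiently large $n$, some tree with at most $n$ inverters, unit line strengths, and maximum degree $O(\log n)$ has $\Omega\ge n^\beta/(\log n)^7$.

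*Proof.* With $\chi(s,\lambda)=s+(s+\lambda)(ks+c\lambda)$, equations (4) become
$$w=s^{-1}\chi(s,L)\,y,\qquad T(s)=s\big((1+ks)I+cL\big)\chi(s,L)^{-1}.\tag{13}$$

**(i)** Let $\delta=1/(2+\log n)$ and $s\in\Sigma_\delta$. The roots $\lambda_\pm$ of $\chi(s,\cdot)$ are nonzero, since $\chi(s,0)=s(1+ks)\ne0$. We claim that $|\arg\lambda_\pm|\ge\pi/4-\delta/2$.

Let $\sigma=\arg s$, and suppose that $\psi=\arg\lambda$ satisfies $|\psi|<\pi/4-\delta/2$. Since $|\sigma-\psi|<\pi$, both $s+\lambda$ and $ks+c\lambda$ have arguments between $\psi$ and $\sigma$. Hence $(s+\lambda)(ks+c\lambda)/s$ has an argument between $2\psi-\sigma$ and $\sigma$, both of which lie in $(-\pi,\pi)$. It cannot equal $-1$, which proves the claim.

Let $R_\pm=\lambda_\pm(\lambda_\pm I-L)^{-1}$ and $\rho=c/(k+c)$. Using $c\lambda_+\lambda_-=s(1+ks)$ and $\rho(\lambda_++\lambda_-)=-s$, we can rewrite (13) as
$$T(s)=(1-2\rho)R_+R_-+\rho(R_++R_-).$$
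Choose $q$ with $\phi_q=\pi/4-\delta$. Then $1/q\le\beta+\delta/2$, and Lemma 2.3 gives $\|R_\pm\|_q\le1/\sin(\delta/2)$. Hence $\|T(s)\|_\infty=O(n^\beta\delta^{-2})$, and Lemma 2.2(i) gives the result.

**(ii)** Let $Q=\lceil\log n\rceil$, $z_*=(1+\mathrm i)/4$, and $z=Q^{-3}e^{\mathrm i/Q}z_*$. We construct a tree and a vector $y$ with
$$\|y\|_\infty\ge1,\qquad\|(L-zI)y\|_\infty=O(Q^{2\beta-2}n^{-\beta}).\tag{14}$$

*The tree.* Put $M_1=Q^2$ and $b_1=1$. Given $M_j$, let $b_{j+1}$ be the largest power of two not exceeding $M_j/Q^2$, and set
$$\epsilon_j=\frac{M_j}{Q^3b_{j+1}}\in\Big[\frac1Q,\frac2Q\Big),\qquad m_{j+1}=\lceil Q^3\epsilon_j^2\rceil,\qquad M_{j+1}=(1+\epsilon_j)M_j .$$
Then $b_{j+1}/b_j\in\{1,2\}$ and $Q\le m_{j+1}\le4Q$.

Level $1$ consists of one *trunk* node, the root. Level $j+1$ has $b_{j+1}$ trunk nodes, distributed evenly as children of the trunk nodes of level $j$. Each of them carries $m_{j+1}-1$ leaves, which also belong to level $j+1$. All degrees are $O(Q)$. The size of level $j+1$ is
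$$b_{j+1}m_{j+1}\in\big[\epsilon_jM_j,\ (1+1/Q)\epsilon_jM_j\big].\tag{15}$$
So the number $n_j$ of nodes in levels $1,\dots,j$ lies in $[M_j-Q^2,2M_j]$.

Stop at the last level $N$ with $M_N\le n/2$. For large $n$,
$$M_N/2\le n_N\le n,\qquad N=O(Q^2),\qquad\sum_{j<N}\epsilon_j\ge\log\frac n{4Q^2}.\tag{16}$$

*A decaying solution.* Let $f$ equal $f_j$ on the trunk nodes of level $j$ and $f_j/(1-z)$ on their leaves. Let $F_j$ be the sum of $f$ over levels $1,\dots,j$. Define the values recursively by
$$f_1=1,\qquad b_{j+1}(f_j-f_{j+1})=zF_j .$$
The vector $\varrho=(L-zI)f$ vanishes at every leaf. By the recursion, it sums to zero over levels $1,\dots,j$ for each $j<N$. By symmetry it is therefore supported on the trunk nodes of level $N$, where it sums to $-zF_N$.

Put $h_j=F_j/M_j$. The recursion and (15) give
$$f_{j+1}=f_j-\epsilon_je^{\mathrm i/Q}z_*h_j,\qquad(1+\epsilon_j)h_{j+1}=h_j+\epsilon_j\big(1+O(1/Q)\big)f_{j+1}.$$
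That is,
$$\begin{bmatrix}f_{j+1}\\h_{j+1}\end{bmatrix}=\big(I+\epsilon_jZ+O(Q^{-2})\big)\begin{bmatrix}f_j\\h_j\end{bmatrix},\qquad Z=\begin{bmatrix}0&-z_*\\1&-1\end{bmatrix}.$$
The eigenvalues of $Z$ are $(-1\pm e^{-\mathrm i\pi/4})/2$, with real parts $-\beta$ and $\beta-1$. In a fixed eigenbasis of $Z$, the $j$th factor has norm at most $1-\beta\epsilon_j+O(Q^{-2})$. By (16),
$$|h_N|=O(Q^{2\beta}n^{-\beta}).$$

*Boundary correction.* Let $\varrho_0=-zF_N/n_N$ be the mean of $\varrho$, so that $|\varrho_0|\le2|z||h_N|$. Let $g$ solve $Lg=\varrho_0\mathbf 1-\varrho$ and vanish at the root. By symmetry, $g$ has a common value $g_j$ on the trunk nodes of level $j$. Summing over levels $1,\dots,j$, for $j<N$, gives
$$|g_j-g_{j+1}|=n_j|\varrho_0|/b_{j+1}\le4Q^2|\varrho_0|.$$
Each leaf differs from its trunk node by $\varrho_0$. Thus $\|g\|_\infty=O(Q^4|\varrho_0|)$. The vector $y=f+g$ equals one at the root and satisfies $(L-zI)y=\varrho_0\mathbf 1-zg$. This proves (14).

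*Conclusion.* The equation $\chi(s,z)=0$ has a root $s=-cz^2(1+O(|z|))$. Its argument is $-\pi/2+2/Q+O(Q^{-3})$, so $\operatorname{Re}s/|s|\ge1/Q$ for large $n$.

Write $\chi(s,\lambda)=c(\lambda-z')(\lambda-z)$, where $z'=-z-s/\rho=O(|z|)$. Since $1/|s|=O(Q^6)$ and $\|L\|_\infty=O(Q)$, equations (13) and (14) give $\|w\|_\infty=O(Q^{5+2\beta}n^{-\beta})$. Lemma 2.2(ii) yields $\Omega\ge\mathrm{const}\cdot n^\beta Q^{-6-2\beta}$. As $2\beta<1$, the claim follows. ∎

The decaying solution is a discrete counterpart of the modes that fill the parabolic $L^q$ spectrum of hyperbolic space [19].

**Remark 2 (The Biharmonic Semigroup).** The same proof applies to $e^{-tL^2}$, with $\chi(s,\lambda)=s+\lambda^2$, $T=R_+R_-$, and $X=y$. Hence the supremum of $\|e^{-tL^2}\|_\infty$ over $t\ge0$ and weighted graphs with at most $n$ nodes is $n^{\beta+o(1)}$. Unweighted trees attain this exponent. This quantifies the failure of contractivity found in [11]. □

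## V. Mismatched Networks with Identical Lines and Links

**Theorem 5.1 (Overload under Identical Link Gains).** Let every link gain equal $c$.

(i) ***Upper bound:*** if the communication graph has $E$ links and diameter $\Delta$, then $\Omega\le40\sqrt{E\Delta}$ for every network and all $c,k>0$. In particular, $\Omega\le40n$ for every communication tree.

(ii) ***Lower bound:*** let $n$ be a multiple of four, and let the communication graph be a path. There is an electrical path with unit line strengths on which $\Omega\ge n/C(c,k)$ for all $c,k>0$, with $C(c,k)$ independent of $n$.

*Proof.* **(i)** Let $s\in\Sigma_{\pi/6}$ and $\|w\|_\infty\le1$, and write $\|y\|_s^2=k|s|\|y\|_2^2+y^*L_cy$. The angle between $1$ and $\bar s$ is at most $2\pi/3$, so (5) gives
$$\|\eta\|_2^2+\|y\|_s^2\le2|\eta^*w|.$$
By the Cauchy–Schwarz inequality, $|\eta^*w|$ is bounded both by $\|\eta\|_2\|w\|_2$ and by $\|y\|_s\|w\|_s$. Since $n\le2E$,
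$$\|\eta\|_2\le2\sqrt{2E},\qquad\|y\|_s^2\le4\|w\|_s^2\le24E\max\{k|s|,c\}.$$

If $k|s|\ge c$, then $\|y\|_2^2\le24E$. Otherwise $y^*L_cy\le24cE$, and any two entries of $y$ differ by at most $\sqrt{24E\Delta}$. By (4), the mean of $y$ is the mean of $w$ divided by $1+ks$, so its modulus is at most $2$.

In both cases $X=y+\eta$ satisfies $\|X\|_\infty\le10\sqrt{E\Delta}$. Lemma 2.2(i) gives the claim.

**(ii)** Number the inverters $1,\dots,n$ along the communication path, and write $L_c=c\mathcal L$. Label the positions along the electrical path by the half-integers $\pm\frac12,\dots,\pm\frac{n-1}2$. Place inverter $j$ at position $\xi_j$, where for $\ell=1,\dots,n/4$,
$$\xi_{2\ell-1}=2\ell-1+\tfrac{(-1)^\ell}2,\qquad\xi_{n+1-2\ell}=2\ell-1-\tfrac{(-1)^\ell}2,$$
and $\xi_{j+1}=-\xi_j$ for odd $j$.

Let $h=\pi/n$ and $\lambda=4\sin^2(h/2)$. The vectors
$$u_j=\sin(h\xi_j),\qquad v_j=\cos\big(h(j-\tfrac12)\big)$$
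satisfy $Lu=\lambda u$ and $\mathcal Lv=\lambda v$.

Call $j$ *low* if $j\le n/2$, and *high* otherwise. Then $v_j=\pm\cos(h\xi_j)+O(h)$, with the plus sign for low inverters. Going outward from the middle of the electrical path, in either direction, the types read low, high, high, low, low, and so on. Every inverter thus has exactly one electrical neighbor of the other type and at most one of its own type. Therefore
$$Lv=2v+O(1/n).\tag{17}$$

For odd $j$ we have $u_j=-u_{j+1}=\sin(hj)+O(h)$. Let $\kappa=1/(2\sin h)\ge n/(2\pi)$, and let $f$ solve $\mathcal Lf=u$ with $f_1=\kappa$. Then $f_j-f_{j+1}$ equals $u_j$ for odd $j$ and zero for even $j$. Summing the identity $\sin(hj)=\kappa\cos(h(j-1))-\kappa\cos(h(j+1))$ over odd $j$ gives
$$f=\kappa v+O(1).\tag{18}$$

Take $s=c\lambda$ and $y=f-bv$, where $b=\kappa(1+2k)/(3+2k)$. Then
$$Ky=c(k\lambda y+u-b\lambda v)=O(1),\qquad s^{-1}LKy=kLy+u-bLv.$$
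Substituting (17) and (18) into (4) yields
$$w=\big((1+2k)(\kappa-b)-2b\big)v+O(1)=O(1).$$
On the other hand, $y_1\ge\kappa-b=2\kappa/(3+2k)$. Lemma 2.2(ii) completes the proof. ∎

**Remark 3 (Extent of the Overload).** In this example $s$ and $w$ are real, and $X=(\kappa-b)v+O(1)$ is an exponentially weighted time average of $x(t)$, with a time constant of order $n^2$. Hence a bounded load step causes excursions of order $n$ at a fixed fraction of all inverters, and they survive averaging over this long horizon. This holds even when every line strength, droop coefficient, link gain, and time constant equals one. □

## VI. Conclusions

DAPI control reproduces the steady states of droop control, but it loses the maximum principle that keeps droop-controlled injections in range. For sparse communication designed without a network model, the best overload exponent is of order $(1+c)^{-2/3}$. For matched communication the worst-case exponent is $(2-\sqrt2)/4$, and for communication trees with identical links it is one. On an expander, averaging that is faster than integration by a polylogarithmic factor brings the overload factor arbitrarily close to one.

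Our upper bounds concern the linearized dynamics with identical inverters and a common time constant. The lower bound of Section III assumes comparable link gains. It does not apply to controllers tuned to a known network, or to nonlinear limiters such as those in [10]. For sparse model-free designs, the smallest link gain that gives a bounded overload factor lies, up to constant factors, between $(\log n/\log\log n)^{3/2}$ and $(\log n)^{5/2}$. Its exact order remains open.
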